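\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\newcommand{\ny}{\nabla_{y}}
\newcommand{\ph}{\,\cdot\,}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for an accelerated minimax algorithm\\
with nonsmooth coupling function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

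\begin{abstract}
\noindent
The algorithm OGAProx of Bo\c{t}, Csetnek and Sedlmayer computes saddle points
of convex-concave functions whose coupling term may be nonlinear in both
variables and nonsmooth in one. We give a short proof of its three convergence
theorems, which cover the convex-concave, the convex-strongly concave and the
strongly convex-strongly concave setting. The step size ranges and all constants
are retained. The proof uses a single energy, which is a sum of three squares.
Its descent inequality is a lower bound for a convex function, and the two
update rules say precisely that the new iterate minimises this function. The
inequality therefore has to be checked at one point only, where it is an
instance of the Cauchy--Schwarz inequality. No monotone operator theory is
needed.

\medskip\noindent
\textbf{Key words.} saddle point problem, optimistic gradient, proximal method,
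weak convergence, acceleration, linear convergence
\end{abstract}

\section{Introduction}

Constrained optimisation and learning under a worst-case loss both lead to
convex-concave saddle point problems. When the coupling is bilinear, a standard
solver is the \emph{Primal-Dual Hybrid Gradient} method (PDHG)~\cite{CP11}. It
is a proximal point method in a suitable metric~\cite{HY}, and this yields very
short proofs of its ergodic $\mathcal{O}(1/K)$ rate~\cite{CP16,LY}. The metric
is built from the coupling operator, so the argument relies on bilinearity. An
extension by means of Bregman divergences can be found in~\cite{Val}.

For general coupling functions one may extrapolate gradients, as in the
\emph{optimistic} methods going back to Popov~\cite{Pop} and in the
\emph{Forward-Reflected-Backward} method of Malitsky and Tam~\cite{MT}. Hamedani
and Aybat~\cite{HA} used such a step in one variable only. They also noted
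(Remark~2.5 of the arXiv version) that a full proximal step in the other
variable removes the need for smoothness there. Bo\c{t}, Csetnek and
Sedlmayer~\cite{BCS} studied the scheme with this proximal step in Hilbert
spaces and called it \emph{OGAProx}. They proved weak convergence and an
$\mathcal{O}(1/K)$ rate for the gap, an $\mathcal{O}(1/K^2)$ rate under strong
concavity, and a linear rate under additional strong convexity. The later
note~\cite{Ouy} builds on their estimates. Morin, Banert and
Giselsson~\cite{MBG} give a concise weak convergence proof for an abstract
scheme of the same type. Applied to OGAProx in the metric given by the step
sizes, however, their condition is more restrictive: in the notation below, for
$L_{yy}=0$ it reads $4\tau\sigma L_{yx}^2<1$ instead of $\tau\sigma L_{yx}^2<1$.

Here we derive all three theorems of~\cite{BCS} from one short lemma. The rest
of this section fixes the problem and the algorithm and explains what has been
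simplified. Section~\ref{sec:prelim} collects the standard facts that we use.
Section~\ref{sec:cc} proves the lemma and applies it to the convex-(strongly)
concave setting, and Section~\ref{sec:scsc} reads off linear convergence.

\subsection{Problem description}

Let $\cH$ and $\cG$ be real Hilbert spaces, let
$\Phi:\cH\times\cG\to\R\cup\{+\infty\}$ and let $g:\cG\to\R\cup\{+\infty\}$. The
problem is
\begin{equation}\label{problem}
  \min_{x\in\cH}\max_{y\in\cG}\ \Psi(x,y):=\Phi(x,y)-g(y),
\end{equation}
where $+\infty-(+\infty):=+\infty$. We write $z=(x,y)$, $z_k=(x_k,y_k)$ and so
on, and put
\[
  X:=\{x\in\cH \mid \Phi(x,y)<+\infty\text{ for some }y\in\cG\},
  \qquad D:=X\times\dom g.
\]
The standing hypotheses are the following, with constants
$\mu,\nu,L_{yx},L_{yy}\ge0$:
\begin{itemize}
\item $g-\frac{\nu}{2}\norm{\ph}^2$ is proper, convex and lower semicontinuous;
\item $\Phi(\ph,y)-\frac{\mu}{2}\norm{\ph}^2$ is proper, convex and lower
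  semicontinuous whenever $y\in\dom g$;
\item $\Phi(x,\ph)$ is real-valued, concave and Fr\'echet differentiable on
  $\cG$ whenever $x\in X$;
\item any two points $z,z'\in D$ satisfy
  \begin{equation}\label{lip}
    \norm{\ny\Phi(z)-\ny\Phi(z')}\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'};
  \end{equation}
\item there is a \emph{saddle point}, that is, a point $z^*$ with
  $\Psi(x^*,y)\le\Psi(x^*,y^*)\le\Psi(x,y^*)$ for all $z\in\cH\times\cG$.
\end{itemize}
This is the setting of~\cite{BCS}, except that $X$ is not required to be closed.

\subsection{Algorithm}

Choose $z_{-1}=z_0\in D$, step sizes $\tau_k,\sigma_k>0$ and momentum parameters
$\theta_k\in(0,1]$. With
\[
  q_k:=\ny\Phi(z_k)-\ny\Phi(z_{k-1}),
\]
the OGAProx iteration reads, for $k\ge0$,
\begin{equation}\label{alg}
  \left\{
  \begin{aligned}
    y_{k+1}&=\prox_{\sigma_k g}
      \bigl(y_k+\sigma_k[\ny\Phi(z_k)+\theta_kq_k]\bigr),\\
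    x_{k+1}&=\prox_{\tau_k\Phi(\ph,y_{k+1})}(x_k).
  \end{aligned}
  \right.
\end{equation}
Note that $q_0=0$ and that all iterates lie in $D$.

\subsection{Contribution}

Theorems~\ref{thm:cc}, \ref{thm:csc} and~\ref{thm:scsc} below are Theorems~8, 11
and~13 of~\cite{BCS}, numbered as in the arXiv version of August 2021. Our
contribution is the proof, which is simpler in three respects.
\begin{enumerate}
\item \emph{The descent inequality is checked at a single point}
  (Lemma~\ref{lem:key}). This takes one gradient computation and one
  application of Cauchy--Schwarz. It replaces the three-point expansions
  of~\cite{BCS}, the Young inequalities with their auxiliary parameter sequence,
  and the bookkeeping of the previous increments $x_k-x_{k-1}$ and
  $y_k-y_{k-1}$. Lower bounds for the energy are obtained by omitting a square.
\item \emph{One lemma and one step size bound serve all three settings.} The
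  strongly convex-strongly concave case needs no analysis of its own. Its
  parameters are verified by clearing two denominators, whereas~\cite{BCS}
  estimates the root of a quadratic equation.
\item \emph{The same lemma identifies the weak cluster points.} Rockafellar's
  theorem on the maximal monotonicity of saddle operators~\cite{Roc}, on which
  \cite{BCS} relies, is not used.
\end{enumerate}
Several ingredients are borrowed. The cross term in the expanded energy
\eqref{E-exp} occurs in~\cite{MT,HA,BCS}. Squared gradient differences, and the
weights $t_k$ as a means of treating constant and accelerated steps together,
are used in~\cite{HA}. A related energy written as a sum of squares appears
in~\cite{MBG}. Propagating a quadratic bound through its minimiser is in the
spirit of Nesterov's estimate sequences~\cite{Nes}. The use of Opial's lemma and
the short induction in Proposition~\ref{prop:steps} follow~\cite{BCS}, and
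passing to the limit in a gap inequality by lower semicontinuity is a standard
device.

\section{Preliminaries}\label{sec:prelim}

We need three textbook facts about a proper, convex and lower semicontinuous
function $p$ on a Hilbert space (see~\cite{BC}). It is weakly lower
semicontinuous. For $\gamma>0$, the relation $w=\prox_{\gamma p}(v)$ is
equivalent to $(v-w)/\gamma\in\partial p(w)$. Finally,
$\partial(p+h)=\partial p+\nabla h$ for every real-valued, convex and Fr\'echet
differentiable $h$.

The last formula remains valid if, instead of $h$, the functions $p-m$ and $h+m$
are convex for some continuous convex quadratic $m$. Indeed, $p+h=(p-m)+(h+m)$
is then convex, and both sides equal $\partial(p-m)+\nabla m+\nabla h$. In this
situation we therefore have
\begin{equation}\label{fermat}
  -\nabla h(w)\in\partial p(w)\quad\Longrightarrow\quad
  w\text{ minimises }p+h.
\end{equation}

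\begin{lemma}[Opial~\cite{Opi}; see also~\cite{BC}]\label{lem:opial}
A sequence $(z_k)_{k\ge0}$ in a real Hilbert space converges weakly to a point
of a nonempty set $S$, provided that
\begin{itemize}
\item[(a)] $\norm{z_k-z^*}$ converges for each $z^*\in S$, and
\item[(b)] $S$ contains the limit of each weakly convergent subsequence.
\end{itemize}
\end{lemma}

For $z\in\cH\times\cG$ and $z'\in D$ we denote the \emph{minimax gap} by
\[
  \Gamma(z,z'):=\Psi(x,y')-\Psi(x',y)=\Phi(x,y')+g(y)-\Phi(x',y)-g(y').
\]
The last expression shows that $\Gamma(\ph,z')$ is convex and lower
semicontinuous with domain $D$, and that $\Gamma(z,z')=-\Gamma(z',z)$ on
$D\times D$.

\begin{proposition}\label{prop:saddle}
A point $z^*$ is a saddle point if and only if $\Gamma(z^*,z)\le0$ for all
$z\in D$. In that case $z^*\in D$ and $\Gamma(\ph,z^*)\ge0$.
\end{proposition}

\begin{proof}
Necessity is immediate from the definition. Conversely, the condition forces
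$z^*\in D$, and hence $\Gamma(\ph,z^*)\ge0$. Evaluating this at $(x,y^*)$ and at
$(x^*,y)$ gives the two saddle point inequalities.
\end{proof}

\section{Convex-(strongly) concave setting}\label{sec:cc}

We first prove an estimate for arbitrary $\mu,\nu\ge0$, which will be used again
in Section~\ref{sec:scsc}. We then specify the parameters and treat the cases
$\nu=0$ and $\nu>0$.

\begin{assumption}\label{ass}
The initial step sizes satisfy
\begin{equation}\label{A1}
  (\tau_0L_{yx}^2+2L_{yy})\,\sigma_0<1,
\end{equation}
and for all $k\ge0$ we have
\begin{gather}
  \frac{1}{\theta_{k+1}\tau_{k+1}}\le\frac1{\tau_k}+\mu,\qquad
  \frac{1}{\theta_{k+1}\sigma_{k+1}}\le\frac1{\sigma_k}+\nu,\label{A2}\\
  \sigma_{k+1}\le\sigma_k,\qquad \tau_k\sigma_k\le\tau_0\sigma_0.\label{A3}
\end{gather}
\end{assumption}

\subsection{Preliminary considerations}

Put $\kappa_0:=(\tau_0L_{yx}^2+L_{yy})\sigma_0$. By~\eqref{A1} we can fix a
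number $\kappa$ with
\[
  \kappa_0<\kappa<1-\sigma_0L_{yy}.
\]
In particular $0<\kappa<1$. The \emph{energy} at step $k$ is the nonnegative
quadratic function
\begin{align}
  E_k(z)&:=\frac{\norm{x-x_k}^2}{2\tau_k}
     +(1-\theta_k\kappa)\frac{\norm{y-y_k}^2}{2\sigma_k}
     +\frac{\theta_k}{2\kappa\sigma_k}\norm{\kappa(y-y_k)-\sigma_kq_k}^2
     \label{E-sos}\\
  &\phantom{:}=\frac{\norm{x-x_k}^2}{2\tau_k}+\frac{\norm{y-y_k}^2}{2\sigma_k}
     -\theta_k\sprod{q_k}{y-y_k}+\frac{\theta_k\sigma_k}{2\kappa}\norm{q_k}^2.
     \label{E-exp}
\end{align}
As $q_0=0$, the initial energy does not depend on $\kappa$:
\[
  E_0(z)=\frac{\norm{x-x_0}^2}{2\tau_0}+\frac{\norm{y-y_0}^2}{2\sigma_0}.
\]

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, for all $k\ge0$ and $z\in D$,
\begin{equation}\label{key}
  \Gamma(z_{k+1},z)+\frac{E_{k+1}(z)}{\theta_{k+1}}
  +\Bigl(1-\frac{\kappa_0}{\kappa}\Bigr)E_k(z_{k+1})\le E_k(z).
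\end{equation}
\end{lemma}

\begin{proof}
We have to show that the function
\[
  f:=\Gamma(\ph,z_{k+1})+E_k-\frac{E_{k+1}}{\theta_{k+1}}
\]
is bounded below by $(1-\kappa_0/\kappa)E_k(z_{k+1})$.

\emph{The minimum of $f$ is attained at $z_{k+1}$.} Write $f=p+h$ with
\[
  p(z):=\Phi(x,y_{k+1})+g(y),\qquad
  h(z):=E_k(z)-\frac{E_{k+1}(z)}{\theta_{k+1}}-\Phi(x_{k+1},y)-g(y_{k+1}).
\]
For $m(z):=\frac\mu2\norm{x}^2+\frac\nu2\norm{y}^2$, the function $p-m$ is
convex by hypothesis, and $h+m$ is convex by~\eqref{A2} and the concavity of
$\Phi(x_{k+1},\ph)$. From~\eqref{E-exp} and
$q_{k+1}-\ny\Phi(z_{k+1})=-\ny\Phi(z_k)$ we get
\[
  -\nabla h(z_{k+1})=\Bigl(\frac{x_k-x_{k+1}}{\tau_k},\
    \frac{y_k-y_{k+1}}{\sigma_k}+\ny\Phi(z_k)+\theta_kq_k\Bigr).
\]
The two updates in~\eqref{alg} say exactly that this vector belongs to
$\partial p(z_{k+1})$, so~\eqref{fermat} applies.

\emph{The value at $z_{k+1}$.} Since $\Gamma(z_{k+1},z_{k+1})=0$, we have
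$f(z_{k+1})=E_k(z_{k+1})-\frac{\sigma_{k+1}}{2\kappa}\norm{q_{k+1}}^2$.
By~\eqref{lip} and Cauchy--Schwarz,
\[
  \sigma_{k+1}\norm{q_{k+1}}^2\le
  \underbrace{\sigma_{k+1}(\tau_kL_{yx}^2+L_{yy})}_{\le\,\kappa_0}\;
  \underbrace{\Bigl(\frac{\norm{x_{k+1}-x_k}^2}{\tau_k}
     +L_{yy}\norm{y_{k+1}-y_k}^2\Bigr)}_{\le\,2E_k(z_{k+1})}.
\]
The first bound follows from~\eqref{A3}. The second follows from~\eqref{E-sos},
because $\sigma_kL_{yy}\le\sigma_0L_{yy}<1-\theta_k\kappa$. Hence
$f(z_{k+1})\ge(1-\kappa_0/\kappa)E_k(z_{k+1})$.
\end{proof}

Define weights and, for $K\ge1$, \emph{ergodic iterates} by
\begin{equation}\label{erg}
  t_0:=1,\qquad t_{k+1}:=\frac{t_k}{\theta_{k+1}},\qquad
  T_K:=\sum_{k=0}^{K-1}t_k,\qquad
  \bar z_K:=\frac1{T_K}\sum_{k=0}^{K-1}t_kz_{k+1}.
\end{equation}
Multiply~\eqref{key} by $t_k$, omit the last term on the left and sum over
$k<K$. By convexity of $\Gamma(\ph,z)$ we obtain
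$T_K\Gamma(\bar z_K,z)+t_KE_K(z)\le E_0(z)$. Now omit the third square
in~\eqref{E-sos} and let $\kappa\downarrow\kappa_0$, which is allowed because
the iterates do not depend on $\kappa$. For all $K\ge1$ and $z\in D$ this gives
\begin{equation}\label{master}
  T_K\,\Gamma(\bar z_K,z)+t_K\Bigl(\frac{\norm{x-x_K}^2}{2\tau_K}
   +(1-\theta_K\kappa_0)\frac{\norm{y-y_K}^2}{2\sigma_K}\Bigr)\le E_0(z).
\end{equation}
If $z$ is a saddle point, every term on the left is nonnegative. All rates below
are instances of~\eqref{master}.

\subsection{Fulfilment of step size assumptions}

The following parameter rule, used in~\cite{BCS}, originates in~\cite{CP11}.

\begin{proposition}\label{prop:steps}
Let $\tau_0,\sigma_0>0$ satisfy~\eqref{A1}, and set $\theta_0:=1$ and
\begin{equation}\label{rule}
  \theta_{k+1}:=\frac1{\sqrt{1+\nu\sigma_k}},\qquad
  \tau_{k+1}:=\frac{\tau_k}{\theta_{k+1}},\qquad
  \sigma_{k+1}:=\theta_{k+1}\sigma_k\qquad(k\ge0).
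\end{equation}
Then Assumption~\ref{ass} holds, $\tau_k=\tau_0t_k$ and $\sigma_k=\sigma_0/t_k$.
If moreover $\nu\sigma_0\le(9+3\sqrt{13})/2$, then $t_k\ge\nu\sigma_0k/3$ for
all $k\ge0$.
\end{proposition}

\begin{proof}
The formulas for $\tau_k$ and $\sigma_k$ follow from~\eqref{erg} and
imply~\eqref{A3}. Condition~\eqref{A2} holds because
$\theta_{k+1}\tau_{k+1}=\tau_k$ and
$\theta_{k+1}\sigma_{k+1}=\sigma_k/(1+\nu\sigma_k)$. With $c:=\nu\sigma_0$ we
have $t_{k+1}^2=t_k^2+ct_k$. The bound on $c$ means that $t_1^2=1+c\ge c^2/9$.
If $k\ge1$ and $t_k\ge ck/3$, then $t_{k+1}^2\ge c^2(k^2+3k)/9\ge c^2(k+1)^2/9$.
\end{proof}

\begin{remark}\label{rem:compare}
In~\cite{BCS} the step sizes are required to satisfy
$(c_\alpha L_{yx}\tau_0+2L_{yy})\sigma_0<1$ for some $c_\alpha>L_{yx}$. Such a
$c_\alpha$ exists if and only if~\eqref{A1} holds. The constant
\[
  \delta=\min\Bigl\{1-\frac{L_{yx}}{c_\alpha},\
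  1-(c_\alpha L_{yx}\tau_0+2L_{yy})\sigma_0\Bigr\}
\]
used there lies in $(0,1-\kappa_0]$, so it is admissible in
Theorem~\ref{thm:csc}.
\end{remark}

\subsection{Convergence results}

\subsubsection{Convex-concave setting}

For $\nu=0$ the rule~\eqref{rule} produces constant parameters, and $\bar z_K$
is the arithmetic mean of $z_1,\dots,z_K$.

\begin{theorem}\label{thm:cc}
Let $\tau_k=\tau>0$, $\sigma_k=\sigma>0$ and $\theta_k=1$ for all $k\ge0$, where
$(\tau L_{yx}^2+2L_{yy})\sigma<1$. Then the iterates $(z_k)_{k\ge0}$
of~\eqref{alg} converge weakly to a saddle point of~\eqref{problem}. Moreover,
every saddle point $z^*$ satisfies, for all $K\ge1$,
\[
  0\le\Psi(\bar x_K,y^*)-\Psi(x^*,\bar y_K)\le
  \frac1K\Bigl(\frac{\norm{x^*-x_0}^2}{2\tau}
   +\frac{\norm{y^*-y_0}^2}{2\sigma}\Bigr).
\]
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds, and the rate is~\eqref{master} with $T_K=K$. For
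weak convergence we apply Lemma~\ref{lem:opial} to the set of saddle points,
using the equivalent Hilbert norm given by
$|z|^2:=\norm{x}^2/(2\tau)+\norm{y}^2/(2\sigma)$.

Let $z^*$ be a saddle point. By~\eqref{key}, the nonnegative sequence $E_k(z^*)$
is nonincreasing and $\sum_kE_k(z_{k+1})<+\infty$. Since
$E_k(z)\ge(1-\kappa)|z-z_k|^2$ by~\eqref{E-sos}, the iterates are bounded and
$z_{k+1}-z_k\to0$. Hence $q_k\to0$ by~\eqref{lip}, and~\eqref{E-exp} shows that,
for each fixed $z$,
\[
  E_k(z)=|z-z_k|^2+o(1)\qquad\text{as }k\to+\infty.
\]
Taking $z=z^*$ gives condition~(a). Taking any $z\in D$ and using~\eqref{key}
again gives
\[
  \Gamma(z_{k+1},z)\le|z-z_k|^2-|z-z_{k+1}|^2+o(1)=o(1).
\]
As $\Gamma(\ph,z)$ is weakly lower semicontinuous, every weak subsequential
limit $\hat z$ of the iterates satisfies $\Gamma(\hat z,z)\le0$ for all
$z\in D$. By Proposition~\ref{prop:saddle} this is condition~(b).
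\end{proof}

\subsubsection{Convex-strongly concave setting}

For $\nu>0$ the weights grow at least linearly, which accelerates the method.

\begin{theorem}\label{thm:csc}
Let $\nu>0$, let $\tau_0,\sigma_0>0$ satisfy~\eqref{A1} and
$\sigma_0\le(9+3\sqrt{13})/(2\nu)$, and run~\eqref{alg} with the
parameters~\eqref{rule}, so that the ergodic weights are $t_k=\tau_k/\tau_0$.
Let $z^*$ be a saddle point and let $0<\delta\le1-\kappa_0$. Then
\[
  \norm{y^*-y_K}\le\frac1K\sqrt{\frac{18}{\nu^2\sigma_0\delta}}\;E_0(z^*)^{1/2}
  \qquad\text{for all }K\ge1,
\]
and
\[
  0\le\Psi(\bar x_K,y^*)-\Psi(x^*,\bar y_K)\le
  \frac{12}{\nu\sigma_0K^2}\,E_0(z^*)\qquad\text{for all }K\ge2.
\]
\end{theorem}

\begin{proof}
Take $z=z^*$ in~\eqref{master}. By Proposition~\ref{prop:steps},
\[
  \frac{t_K(1-\theta_K\kappa_0)}{2\sigma_K}\ge\frac{\delta t_K^2}{2\sigma_0}
  \ge\frac{\nu^2\sigma_0\delta}{18}K^2
  \qquad\text{and}\qquad
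  T_K\ge\frac{\nu\sigma_0}{6}K(K-1).
\]
It remains to note that $K(K-1)\ge K^2/2$ for $K\ge2$.
\end{proof}

\section{Strongly convex-strongly concave setting}\label{sec:scsc}

Now let $\mu>0$ and $\nu>0$. Estimate~\eqref{master} already covers this case,
so we only have to check that the parameters chosen in~\cite{BCS} are
admissible.

\subsection{Fulfilment of step size assumptions}

\begin{proposition}\label{prop:lin}
Let $\alpha>0$ and
\begin{equation}\label{theta}
  \max\Bigl\{\frac{L_{yx}}{\alpha\mu+L_{yx}},\
   \frac{\alpha L_{yx}+2L_{yy}}{\nu+\alpha L_{yx}+2L_{yy}}\Bigr\}<\theta<1.
\end{equation}
Then the constant parameters
\begin{equation}\label{const}
  \theta_k=\theta,\qquad \tau_k=\tau:=\frac{1-\theta}{\mu\theta},\qquad
  \sigma_k=\sigma:=\frac{1-\theta}{\nu\theta}
\end{equation}
satisfy Assumption~\ref{ass}, and $\kappa_0\le\sigma(\alpha L_{yx}+L_{yy})<1$.
\end{proposition}

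\begin{proof}
Condition~\eqref{A3} is trivial, and~\eqref{A2} holds because
$\theta=1/(1+\mu\tau)=1/(1+\nu\sigma)$. Inserting these two expressions
into~\eqref{theta} and clearing denominators gives
\[
  \tau L_{yx}<\alpha\qquad\text{and}\qquad\sigma(\alpha L_{yx}+2L_{yy})<1.
\]
These inequalities imply~\eqref{A1} and the bound on $\kappa_0$.
\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{thm:scsc}
Let $\mu,\nu,\alpha>0$ and run~\eqref{alg} with the parameters
\eqref{theta}--\eqref{const}, so that the ergodic weights are
$t_k=\theta^{-k}$. Put
$\tilde\sigma:=\sigma/\bigl(1-\theta\sigma(\alpha L_{yx}+L_{yy})\bigr)$. If
$z^*$ is a saddle point, then for all $K\ge1$
\[
  0\le\theta\bigl(\Psi(\bar x_K,y^*)-\Psi(x^*,\bar y_K)\bigr)
  +\frac{\norm{x^*-x_K}^2}{2\tau}+\frac{\norm{y^*-y_K}^2}{2\tilde\sigma}
  \le\theta^K\Bigl(\frac{\norm{x^*-x_0}^2}{2\tau}
   +\frac{\norm{y^*-y_0}^2}{2\sigma}\Bigr).
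\]
\end{theorem}

\begin{proof}
Take $z=z^*$ in~\eqref{master} and multiply by $\theta^K$. The gap is
nonnegative, $\theta^KT_K\ge\theta^Kt_{K-1}=\theta$, and
$(1-\theta\kappa_0)/\sigma\ge1/\tilde\sigma>0$ by Proposition~\ref{prop:lin}.
\end{proof}

\end{document}
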